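# Episodic Reinforcement Learning with a Few Bits per Episode

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a server that learns to control a Markov Decision Process (MDP) with $S$ states, $A$ actions and horizon $H$ through $K$ remote agents. Each agent plays one episode and may upload only $b$ bits about it. We design `Few-Bit-Q`, which freezes increments of the value table over nested epochs and learns only their Bellman backups. For every $b\ge1$ and every $K$, its regret is
$$\tilde O\Big(\min\Big\{HK,\ \sqrt{H^3SAK\cdot\max\{SH/2^{b},\,H/b,\,1\}}\Big\}\Big).$$
We prove a matching lower bound for all protocols when $S\ge\max\{32,\sqrt H\}$. The regret therefore falls exponentially in $b$ up to $\log_2S$ bits, then polynomially up to $H$ bits, and only there reaches the unconstrained rate.

## I. Introduction

In many uses of reinforcement learning (RL), the policy is trained on a server and executed on devices with a weak uplink. For multi-armed bandits this costs little: a few bits per round retain the usual regret [2]. An episode of an MDP is a much larger object, and takes about $H\log S$ bits to describe. The learner cares only about the return, which is one number, but to improve it the learner must find out which decisions were responsible. It is not clear how much of the trajectory is needed for that.

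**The Setting.** A server sends a policy to each of $K$ agents in turn. The agent plays one episode, replies with $b$ bits, and leaves. Without the bit constraint, the minimax regret is $\tilde\Theta(\min\{HK,\sqrt{H^3SAK}\})$ [5], [6]. To our knowledge, the following questions have been open.

*How many bits per episode does this rate require? What is the best regret with fewer, in particular when a message is too short to name one state?*

We answer both through the following contributions.

• **Algorithmic Contributions.** We start from the *operator refinement* idea of Maity and Mitra [1]. They hold the table fixed for an epoch, spend the epoch's samples on estimating its Bellman backup, and upload backups in place of a model. They use this to resist adversarial agents under a generative model. For us, its merit is that the server needs only one-dimensional means. Exploration, however, needs a table that changes quickly. We therefore freeze *increments* of the table, on all dyadic time scales at once. This turns a trajectory into a sparse vector of Euclidean norm $\tilde O(1)$, and a noisy unbiased copy of that vector suffices for learning.

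• **Theoretical Contributions.** Theorem 1 shows that $b$ bits inflate the regret by at most $\tilde O(\sqrt\Gamma)$, where
$$\Gamma=\max\{SH/2^b,\ H/b,\ 1\}. \tag{1}$$
There is no burn-in term. Theorem 2 shows that no protocol does better when $S\ge\max\{32,\sqrt H\}$. In particular, **the unconstrained rate needs about one bit per step of the episode, up to logarithmic factors.**

**Related Work.** Three lines of work are closest.

• **Learning over Rate-Limited Channels.** Bit constraints have been studied for multi-armed and linear bandits [2]–[4] and for policy evaluation [7]. Federated Q-learning [1], [8], [9] uses long-lived agents and table-sized messages. These results do not cover exploration of an MDP from short reports on single episodes.

• **Locally Private RL.** Private reports can be simulated with few bits [10], so private algorithms [11]–[13] are the natural benchmark for very small $b$. At a constant privacy level, their best bounds are $\tilde O(H^3S^2A\sqrt K)$ [12] and, for time-homogeneous MDPs, $\tilde O(H^2S^2\sqrt{AK})$ [13]. With one bit we obtain $\tilde O(H^2S\sqrt{AK})$. Richard [13] also solves the private problem for $H=1$, and his rate parallels the first term of (1).

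• **Techniques.** Frozen tables go back to phased Q-learning [14]. Estimating value differences is the basis of variance reduction [15], [16], and dyadic sums of differences appear in streaming [17] and private counting [18]. Lemma 2(a) is a form of the law of total variance [19]. Our codes adapt stochastic rounding [20], precision sampling [21] and signed hashing [22]. The lower bound takes its waiting state from [6] and its information inequalities from [23], [24]. We prove every estimate that we use, apart from textbook inequalities.

## II. Background and Problem Formulation

**MDP Model.** The states form $H$ disjoint layers of $S$ states each, followed by a terminal state. The dynamics may thus depend on the step. The first state has law $\nu$. Playing a pair $x=(s,a)$ yields a random reward $r\in[0,1]$ and a state $s'\sim P_x$ in the next layer. All these laws are unknown. We write $P_xf$ and $\nu f$ for expectations, and all functions of the state vanish at the terminal state. Let $V^\pi$ be the expected total reward of a policy $\pi$, and let $V^*=\max_\pi V^\pi$.

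It is convenient to use the cost $(1-r)/H$, whose mean we call $c(x)$. Let $U^\pi(s)\in[0,1]$ be the expected cost-to-go, and let $U^*$ be its minimum over $\pi$. Then $V^*-V^\pi=H\,\nu(U^\pi-U^*)$.

We call $W\ge0$ a *subsolution* if $g_W(x):=c(x)+P_xW-W(s)\ge0$ for all $x=(s,a)$. Along an episode of $\pi$ started at any state $s$, telescoping gives
$$\mathbb E\sum_h g_W(x_h)=U^\pi(s)-W(s). \tag{2}$$
Hence every subsolution satisfies $W\le U^*\le1$.

**Our Setting.** In episode $k$, the server chooses a policy $\pi_k$ and an encoding rule, using its own coins and the earlier messages. Agent $k$ runs $\pi_k$ and returns one of $2^b$ possible messages. Policies may be randomized and history-dependent, and encoders may be randomized. The downlink is unrestricted, and agents do not talk to one another. The regret is $\mathrm{Reg}=\sum_{k=1}^K(V^*-V^{\pi_k})$.

**Problem 1.** *Determine $\mathfrak R(b)=\inf\sup\mathbb E[\mathrm{Reg}]$, where the infimum is over $b$-bit protocols and the supremum is over MDPs.*

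**Remark 1.** A single agent with memory could learn locally and send nothing. As in [2], the constraint matters because the data are spread over agents who each appear once.

## III. Algorithm

We may assume that $K+1$ is a power of two, since this at most doubles $K$. Set
$$J=\lceil\log_2(8SAHK)\rceil,\qquad \tau=2^{-J},\qquad G=2\cdot10^5J^9\,\Gamma .$$

**Structure of our Algorithm.** The server maintains increasing lower estimates $0=U_0\le U_1\le\cdots$ of $U^*$ and acts greedily. We must specify what is frozen, how its backup is learned, and how the evidence is put into $b$ bits.

• **Nested Epochs.** Let $w(t)$ be the largest power of two dividing $t$. Define the increment and the epoch
$$D_t=U_t-U_{t-w(t)},\qquad E_t=\{t,\dots,t+w(t)-1\}.$$
We have $k\in E_t$ exactly when $t$ is obtained from $k$ by clearing some of its lowest binary digits. Therefore
$$U_k=\sum_{t:\,k\in E_t}D_t, \tag{3}$$
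with fewer than $J$ terms. We cut each increment into *slices*
$$F_{t,\theta}=\min\{(D_t-\theta)_+,\theta\}=(D_t-\theta)_+-(D_t-2\theta)_+,\qquad\theta\in\{2^{-1},\dots,2^{-J}\}.$$
The slices sum to at most $D_t$. Where $D_t\le1$, they sum to at least $D_t-\tau$.

• **Refining a Backup within an Epoch.** A *tracker* $j$ belongs to a pair $x_j$ and has a scale $\theta_j$. Its *target* $f_j\in[0,\theta_j]$ is observed whenever $x_j$ is played, and has mean $\mu_j$. Each pair has two kinds of trackers:

- One cost tracker, always live, with scale $1/H$. Its target is the realized cost.
- For each $(t,\theta)$, a slice tracker, live during $E_t$, with scale $\theta$ and target $F_{t,\theta}(s')$.

At most $J^2$ trackers are live at a pair at any time.

The server cannot count visits accurately, so a tracker locates its mean by sign tests. It holds a bracket $[\ell,u]$, initially $[0,\theta]$, and uses the step $\eta=\min\{\ell+\tau,(u-\ell)/3\}$. An observation $f$ produces two numbers,
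$$z^+=\frac{f-\ell-\eta}{\sqrt\theta},\qquad z^-=\frac{\ell+2\eta-f}{\sqrt\theta}, \tag{4}$$
each of absolute value at most $\sqrt\theta$.

The server receives estimates $\hat z^\pm$. Over the tracker's current *round*, it keeps the sums $Z^\pm$ of $\hat z^\pm$ and the sum $v$ of $(\hat z^+)^2+(\hat z^-)^2$. Put
$$\psi_\theta(v)=6\sqrt{Jv}+8J\big(\sqrt\theta+G/\sqrt H\big).$$
After each episode, provided $u-\ell>\tau$, the server applies the rule
$$\text{if }Z^+\ge\psi_\theta(v):\ \ell\leftarrow\ell+\eta;\qquad\text{else if }Z^-\ge\psi_\theta(v):\ u\leftarrow\ell+2\eta. \tag{5}$$
Either update starts a new round, with $\eta$ recomputed and $Z^\pm=v=0$.

> **Algorithm 1: `Few-Bit-Q`.** Set $Q_0=0$ and create the cost trackers. For $k=1,\dots,K$:
>
> 1. The server deletes the trackers whose epochs have ended. It sets $Q_k(x)=\max\{Q_{k-1}(x),\sum_{j:x_j=x}\ell_j\}$ and $U_k(s)=\min_aQ_k(s,a)$. It lets $\pi_k(s)$ be a minimizing action.
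> 2. It creates the slice trackers for $t=k$. It sends agent $k$ the policy, the live trackers, and fresh coins for the code.
> 3. The agent runs $\pi_k$, starting from a vector $z=0$. Step $h$ is *recorded* if $\|z\|_2^2\le30J^3$ just before it is played. After a recorded step, the agent writes the coordinates (4) of every live tracker at $x_h$ into $z$.
> 4. The agent encodes $z$ in $b$ bits. The server decodes $\hat z$ and applies (5).

Only trackers at the pairs $(s,\pi_k(s))$ have coordinates in $z$. For the others we set $z^\pm=\hat z^\pm=0$. After padding with zeros, $z$ is always *admissible*, meaning
$$z\in[-1,1]^{d_0},\qquad d_0=2SHJ^2,\qquad\|z\|_0\le2HJ^2,\qquad\|z\|_2^2\le32J^3 .$$
By Cauchy–Schwarz, $\|z\|_1\le8J^3\sqrt H$.

• **Encoding.** Let $b_1=\lceil\log_2(2d_0+1)\rceil\le3J$. This many bits can name a signed coordinate or a blank.

*Long messages ($b\ge b_1$).* Put $m=\lfloor b/b_1\rfloor$ and $\delta=8J^3\sqrt H/m$. Lay half-open intervals of lengths $|z_i|$ end to end from $0$, and draw $\zeta$ uniformly from $[0,\delta)$. For each of the points $\zeta,\zeta+\delta,\dots,\zeta+(m-1)\delta$, the agent sends the index and sign of the coordinate whose interval contains it, or a blank. The server sets $\hat z_i$ to $\delta\,\mathrm{sign}(z_i)$ times the number of points in interval $i$.

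*Short messages ($b<b_1$).* For each $i$, the server draws $\zeta_i$ uniformly from $(0,1]$ and a label $y_i$ uniformly from $\{\pm1,\dots,\pm2^{b-1}\}$, all independently. Coordinate $i$ *fires* if $\zeta_i\le q_i:=\max\{z_i^2,|z_i|/\sqrt H\}$.

Let $\kappa=80J^3$, and let $\alpha_i$ be the probability, given $z$, that fewer than $\kappa$ coordinates other than $i$ fire. Since $\sum_iq_i\le40J^3$, Markov's inequality gives $\alpha_i\ge1/2$.

If at most $\kappa$ coordinates fire, the agent picks at most one of them, choosing $i$ with probability $1/(2\kappa\alpha_i)$. It then sends $Y=\mathrm{sign}(z_i)y_i$. Whenever no coordinate is picked, it sends a fresh uniform label. The server sets
$$\hat z_i=2\kappa\,\beta(\zeta_i)\big(\mathbf 1\{Y=y_i\}-\mathbf 1\{Y=-y_i\}\big),\qquad
\beta(\zeta)=\begin{cases}\sqrt H,&\zeta\le1/H,\\ 1/(2\sqrt\zeta),&\zeta>1/H.\end{cases}$$

## IV. Main Results

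**Theorem 1 (Regret of `Few-Bit-Q`).** *There is a universal constant $C$ such that, for all $S,A,H,K,b\ge1$ and every MDP, Algorithm 1 uses at most $b$ bits per episode and satisfies*
$$\mathbb E[\mathrm{Reg}]\le C\log^{16}(2SAHK)\,\min\big\{HK,\ \sqrt{H^3SAK\,\Gamma}\big\}.$$

**Theorem 2 (Lower Bound).** *There is a universal constant $c_0>0$ such that, for $S\ge32$, $A,H\ge2$ and $K,b\ge1$,*
$$\mathfrak R(b)\ge c_0\min\big\{HK,\ \sqrt{H^3SAK\,\Gamma_0}\big\},\qquad\Gamma_0=\max\Big\{\frac{SH}{2^b},\ \frac{\min\{H,S^2\}}b,\ 1\Big\}.$$

Both proofs are in Section V.

**Discussion.** If $S\ge\sqrt H$, then $\Gamma_0=\Gamma$, and the theorems solve Problem 1 up to logarithmic factors for every $b$ and $K$. Apart from the trivial cap $HK$, there are three regimes.

| Bits per episode | Minimax regret, up to logarithms |
|---|---|
| $1\le b\le\log_2S$ | $H^2S\sqrt{AK/2^b}$ |
| $\log_2S\le b\le H$ | $H^2\sqrt{SAK/b}$ |
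| $b\ge\max\{H,\log_2S\}$ | $\sqrt{H^3SAK}$ |

• **Two Bottlenecks.** In the first regime, the agent cannot say *where* something happened. In the second it can, but too many things happened.

• **A New Hard Instance.** The instances of [6] have one informative transition per episode, which $O(\log(SAH))$ bits describe. For the second regime we spread the same variance over a random walk, so that every step is informative.

• **What Remains Open.** When $S<\sqrt H$, the bounds still match for $b\le\log_2S$ and for $b\ge H$. Between these ranges they may differ by up to a factor $\sqrt H/S$. We have not tried to reduce the logarithmic factors.

## V. Analysis

We write $\lesssim$ for an inequality up to a universal constant. We begin with the code.

**Lemma 1 (Unbiased Compression).** *For every admissible $z$, we have $\mathbb E\hat z=z$, $\ \mathbb E\|\hat z\|_2^2\le G$, and $|\hat z_i|\le|z_i|+G/\sqrt H$ for all $i$.*

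*Proof.* For long messages, the number of points in interval $i$ has mean $|z_i|/\delta$ and is at most $|z_i|/\delta+1$. So $\hat z$ is unbiased, $|\hat z_i|\le|z_i|+\delta$, and $\mathbb E\hat z_i^2\le(|z_i|+\delta)|z_i|$. Since $m\ge b/(6J)$, we get $\delta\le G/\sqrt H$ and
$$\mathbb E\|\hat z\|_2^2\le32J^3+384J^7H/b\le G.$$

For short messages, direct integration gives $\int_0^{q_i}\beta=|z_i|$ and $\int_0^1\beta^2=1+\frac14\ln H\le J$. Given $\zeta_i$, coordinate $i$ is picked with probability $\mathbf 1\{\zeta_i\le q_i\}/(2\kappa)$. In that case $\hat z_i=2\kappa\beta(\zeta_i)\,\mathrm{sign}(z_i)$.

If $i$ is not picked, $y_i$ is independent of $(Y,\zeta_i)$. Then $\hat z_i$ has conditional mean zero and is nonzero with probability $2^{1-b}$. Hence $\mathbb E\hat z_i=z_i$, and
$$\mathbb E\|\hat z\|_2^2\le2\kappa J\|z\|_0+4\kappa^2Jd_0\,2^{1-b}\le320J^6H+102400J^9SH/2^b .$$
Here $b<3J$, so $H\le3J\Gamma$. The last display is therefore at most $G$, and $|\hat z_i|\le2\kappa\sqrt H\le G/\sqrt H$. ∎

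Next we show that a difference of subsolutions fluctuates little along an episode, however long the episode is.

**Lemma 2 (Fluctuations of an Increment).** *Let $W'\le W$ be subsolutions and let $D=W-W'$. Let $\pi$ be a deterministic Markov policy that visits $x$ with probability $d^\pi(x)$.*

*(a) Let $F=\min\{(D-\theta)_+,\theta\}$ with $0<\theta\le1$. With probability at least $1-\tau$, an episode of $\pi$ satisfies $\sum_h(F(s_{h+1})-P_{x_h}F)^2\le5J\theta$.*

*(b) $\sum_xd^\pi(x)\,P_x\big[D\,\mathbf 1\{D>2P_xD\}\big]\le14J\,\nu(U^\pi-W')+2H\tau$.*

*Proof.* Let $\phi$ be nondecreasing and $L$-Lipschitz on $[0,\max D]$, with $\phi(0)=0$. For $x=(s,a)$,
$$D(s)-P_xD=g_{W'}(x)-g_W(x)\le g_{W'}(x),$$
so $\phi(D(s))-\phi(P_xD)\le Lg_{W'}(x)$. The terms $P_{x_h}\phi(D)-\phi(D(s_h))$ telescope in expectation to a nonpositive number. By (2), from any starting state $s$,
$$\mathbb E\sum_h\big[P_{x_h}\phi(D)-\phi(P_{x_h}D)\big]\le L\,(U^\pi(s)-W'(s)). \tag{6}$$

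(a) The function $W_\theta=\max\{W',W-\theta\}$ is a subsolution, because
$$c(x)+P_xW_\theta\ge\max\{c(x)+P_xW',\ c(x)+P_xW-\theta\}\ge W_\theta(s).$$
Moreover, $F=W_\theta-W_{2\theta}$. Apply (6) to this pair with $\phi(y)=y^2$ and $L=2\theta$. From any state, the remaining part of the sum in (a) then has mean at most $2\theta$.

Cut the sum into consecutive stretches, ending each when its own total first exceeds $4\theta$. Every term is at most $\theta$, so every stretch totals at most $5\theta$. Given the past, a stretch is completed with probability at most $1/2$, by Markov's inequality. Exceeding $5J\theta$ requires $J$ completed stretches, which has probability at most $2^{-J}$.

(b) Take $\phi(y)=(y+\tau)\ln(1+y/\tau)-y$. It is convex, with $0\le\phi'\le J$ on $[0,1]$. For $q=(y+\tau)/(\bar y+\tau)$,
$$\phi(y)-\phi(\bar y)-\phi'(\bar y)(y-\bar y)=(y+\tau)(\ln q-1+1/q)\ge0 .$$
If $y>2\bar y$ and $y\ge2\tau$, then $q\ge3/2$, and this expression is at least $y/14$. Set $y=D(s')$ and $\bar y=P_xD$, and average over $s'$ to get
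$$P_x[D\mathbf 1\{D>2P_xD\}]\le14\,[P_x\phi(D)-\phi(P_xD)]+2\tau .$$
Now apply (6). ∎

Let $\mathcal F_{k-1}$ be the history before episode $k$. Given this history, let $d_k(x)$ be the probability that agent $k$ visits $x$. Let $p_k(x)\le d_k(x)$ be the probability that it visits $x$ at a recorded step. Recording is decided before the outcome of the step is seen. By Lemma 1, every live tracker therefore satisfies
$$\mathbb E[\hat z^+\mid\mathcal F_{k-1}]=p_k(x)\frac{\mu-\ell-\eta}{\sqrt\theta},\qquad
\mathbb E[\hat z^-\mid\mathcal F_{k-1}]=p_k(x)\frac{\ell+2\eta-\mu}{\sqrt\theta}. \tag{7}$$

Let $\mathcal G$ be the following event. For every coordinate of every tracker, and every interval of episodes in that tracker's lifetime, the decoded values $X_k$ satisfy
$$\Big|\sum_k\big(X_k-\mathbb E[X_k\mid\mathcal F_{k-1}]\big)\Big|<\psi_\theta\Big(\sum_kX_k^2\Big). \tag{8}$$

**Lemma 3 (Valid Brackets).** *We have $\mathbb P(\mathcal G)\ge1-1/K$. On $\mathcal G$, every bracket contains its mean at all times, and every $U_k$ is a subsolution.*

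*Proof.* Fix a coordinate and an interval, and put $v=\sum_kX_k^2$. By Lemma 1, $|X_k|\le M:=\sqrt\theta+G/\sqrt H$. We use the inequality $e^{y-y^2}\le1+y$ for $|y|\le1/2$, as in [25]. For $0<\lambda\le1/(2M)$, it shows that
$$\exp\sum_k\big(\pm\lambda(X_k-\mathbb E[X_k\mid\mathcal F_{k-1}])-\lambda^2X_k^2\big)$$
has mean at most $1$. So the left side of (8) is less than $\lambda v+4J/\lambda$, except with probability $2e^{-4J}$.

Take a union bound over $\lambda\in\{2^{-i}/M:1\le i\le J\}$, over at most $K^2$ intervals, and over $2SAH(KJ+1)$ coordinates. The failure probability is at most $8SAHK^3J^2e^{-4J}\le1/K$.

Let $\lambda^*=\sqrt{4J/v}$. Since $v\le KM^2$, we have $\lambda^*\ge2^{-J}/M$. If $\lambda^*\ge1/(2M)$, use $\lambda=1/(2M)$. Otherwise use a grid point in $[\lambda^*/2,\lambda^*]$. Both choices give (8).

The numbers $\ell$ and $\eta$ are constant within a round. By (7) and (8), the first update in (5) occurs only if $\mu>\ell+\eta$, and the second only if $\mu<\ell+2\eta$. So the brackets stay valid.

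By (3), the live trackers at $x$ satisfy $\sum\ell_j\le\sum\mu_j\le c(x)+P_xU_k$. Since $U_k$ increases with $k$, induction gives $Q_k(x)\le c(x)+P_xU_k$. Thus $U_k$ is a subsolution. ∎

We now measure the regret that each tracker can cause. Define its *error* in episode $k$ as $e_{k,j}=\max\{\mu_j-\ell_j,\eta_j\}\le\theta_j$. With sums over its lifetime, set
$$C_j=\sum_kp_k(x_j)(e_{k,j}-\tau)_+,\qquad n_j=\sum_kd_k(x_j),\qquad v_j=\sum_k\big[(\hat z^+_{k,j})^2+(\hat z^-_{k,j})^2\big].$$

**Lemma 4 (Cost of One Tracker).** *On $\mathcal G$,*
$$C_j\le\mu_jn_j\qquad\text{and}\qquad C_j\lesssim J^2\Big(\sqrt{\theta_j\,(v_j+Gn_j/H)}+G\theta_j\Big).$$

*Proof.* We drop the index $j$. The first bound holds because $\eta\le\ell+\tau\le\mu+\tau$.

For the second, note that episodes with $u-\ell\le\tau$ contribute nothing. Each update either doubles $\ell+\tau$ or multiplies $u-\ell$ by at most $2/3$. The first can happen at most $J+1$ times and the second at most $2J$ times. So there are at most $4J$ rounds.

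Fix a round with $u-\ell>\tau$, and let $v'$ be its final value of $v$. Put $a^+=\mu-\ell-\eta$ and $a^-=\ell+2\eta-\mu$. Since $a^++a^-=\eta$ and $2a^++a^-=\mu-\ell$, we have $\max\{a^+,a^-\}\ge e/3$.

Before the last episode of the round, both sums $Z^\pm$ are below $\psi_\theta(v')$. By (7) and (8), the earlier episodes of the round satisfy $\sum_kp_k(x)a^\pm\le2\sqrt\theta\,\psi_\theta(v')$. The round thus contributes at most $6\sqrt\theta\,\psi_\theta(v')+\theta$. Cauchy–Schwarz over the rounds gives
$$C\lesssim J^2\big(\sqrt{\theta v}+\theta+G\sqrt{\theta/H}\big).$$
Since also $C\le\theta n$, the last term may be replaced by $\min\{G\sqrt{\theta/H},\theta n\}$. If $\theta\ge1/H$, this minimum is at most $G\theta$. Otherwise we bound it by the geometric mean, which is at most $\sqrt{\theta nG/H}$. ∎

Put $\rho_k=\nu(U^{\pi_k}-U_k)$ and $R=\sum_k\rho_k$. On $\mathcal G$, we have $\rho_k\ge0$ and $\mathrm{Reg}\le HR$.

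**Lemma 5 (From Trackers to Regret).** *On $\mathcal G$, $\ R\le2\sum_jC_j+J^2$.*

*Proof.* Fix a history before episode $k$ in which the brackets are valid and $U_0,\dots,U_k$ are subsolutions. All probabilities below refer to a fresh episode of $\pi_k$.

Let $e(x)$ be the total error of the live trackers at $x$, and put $\bar e=\sum_xp_k(x)e(x)$. Let $T$ be the first unrecorded step, or $H+1$ if there is none. Then $\bar e=\mathbb E\sum_{h<T}e(x_h)$.

For $x=(s,\pi_k(s))$, we have $U_k(s)=Q_k(x)\ge\sum\ell_j$. By (3), also $c(x)+P_xU_k\le\sum\mu_j+J\tau$. Hence $g_{U_k}(x)\le e(x)+J\tau$. Apply (2) from the start, and again from $s_T$, to obtain
$$\rho_k\le\bar e+HJ\tau+\mathbb P(T\le H).$$

It remains to bound the last probability. By (4) and $e_{k,j}\le\theta_j$,
$$(z_j^+)^2+(z_j^-)^2\le4(f_j-\mu_j)^2/\theta_j+10\,e_{k,j}.$$
Let $\Xi$ be the sum of $(f_j-\mu_j)^2/\theta_j$ over all live trackers at visited pairs. The cost trackers contribute at most $1$, and there are fewer than $J^2$ live slices. So Lemma 2(a) gives $\Xi\le5J^3$, except with probability $J^2\tau$.

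If $T\le H$, then $4\Xi+10\sum_{h<T}e(x_h)>30J^3$. When $\Xi\le5J^3$, this forces $\sum_{h<T}e(x_h)>1$. By Markov's inequality, $\mathbb P(T\le H)\le J^2\tau+\bar e$. Therefore
$$\rho_k\le2\sum_{j\text{ live}}p_k(x_j)(e_{k,j}-\tau)_++4HJ^2\tau .$$
Sum over $k$ and use $HK\tau\le1/8$. ∎

There are too many trackers to apply the second bound of Lemma 4 to all of them. The next lemma is the main step. It shows that the first bound suffices for all but a set of small total scale.

**Lemma 6 (Few Trackers Matter).** *On $\mathcal G$, there is a set $\mathcal T$ of trackers with*
$$\sum_{j\in\mathcal T}\theta_j\lesssim SAHJ^5\qquad\text{and}\qquad\sum_{j\notin\mathcal T}\mu_jn_j\le R/4+1 .$$

*Proof.* A *block* is a set $I=\{a,\dots,a+w-1\}\subseteq[K]$, where $w$ is a power of two and $a$ is a positive multiple of $w$. Put $D_I=U_{a+w}-U_a$, with $U_{K+1}=U_K$. Also put $n_x(I)=\sum_{k\in I}d_k(x)$.

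The blocks form a binary forest with roots $\{2^i,\dots,2^{i+1}-1\}$. Let $\hat I$ be the parent of $I$, or $I$ itself if $I$ is a root. Increments of equal length telescope, so $\sum_ID_I\le J$.

If $t$ is a power of two, set $\lambda_{x,t}=1$. Otherwise $I_t=\{t-w(t),\dots,t-1\}$ is the sibling of $E_t$, and $D_t=D_{I_t}$. In that case set
$$\lambda_{x,t}=2P_xD_t+\Lambda\sum_{I\supsetneq I_t}\frac{n_x(E_t)}{n_x(I)}\Big(2P_xD_I+\mathbf 1\{I\text{ is a root}\}\Big),\qquad\Lambda=336J^3,$$
with $0/0=0$. Let $\mathcal T$ consist of the cost trackers and the slice trackers $(x,t,\theta)$ with $\theta\le\lambda_{x,t}$.

*Total scale.* Fix $I$. The epochs $E_t$ with $I_t\subsetneq I$ lie in $I$, and those of equal length are disjoint. So their ratios $n_x(E_t)/n_x(I)$ sum to at most $J$. It follows that $\sum_t\lambda_{x,t}\le3J+3\Lambda J^2$. The dyadic scales below $\lambda$ sum to at most $2\lambda$, which proves the first claim.

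*The other trackers.* The slices with $\theta>\lambda$ sum to at most $D_t\mathbf 1\{D_t>\lambda\}$. Hence
$$\sum_{j\notin\mathcal T}\mu_jn_j\le\sum_{x,t}n_x(E_t)\,P_x\big[D_t\mathbf 1\{D_t>\lambda_{x,t}\}\big], \tag{9}$$
where powers of two contribute nothing.

Fix $x,t,s'$ with $n_x(E_t)>0$ and $D_t(s')>\lambda_{x,t}$. Call a block $I$ a *jump* if $D_I(s')>2P_xD_I$. Then $I_t$ is a jump. Let $I$ be the largest jump containing $I_t$. We claim that
$$n_x(E_t)\le n_x(\hat I)/\Lambda. \tag{10}$$
If $I$ is a root, then $I\supsetneq I_t$, and (10) follows from $1\ge D_t(s')>\Lambda\,n_x(E_t)/n_x(I)$. Otherwise $\hat I$ is not a jump, and (10) follows from
$$2P_xD_{\hat I}\ \ge\ D_{\hat I}(s')\ \ge\ D_t(s')\ >\ \Lambda\frac{n_x(E_t)}{n_x(\hat I)}\cdot2P_xD_{\hat I}.$$

Charge each term of (9) to its block $I$. Since $\sum_{t:I_t\subseteq I}D_t\le JD_I$, we get
$$\sum_{j\notin\mathcal T}\mu_jn_j\le\frac J\Lambda\sum_I\sum_{k\in\hat I}\sum_xd_k(x)\,P_x\big[D_I\mathbf 1\{D_I>2P_xD_I\}\big].$$
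For $k\in\hat I$, we have $U_k-U_{\min I}\le D_{\hat I}$. By Lemma 2(b), the innermost sum is at most $14J(\rho_k+\nu D_{\hat I})+2H\tau$.

The blocks $I'$ of a given length $w$ tile $\{w,\dots,K\}$. Also $\rho_k\ge\nu(U^*-U_w)$ for every $k\le w$. Therefore
$$\sum_{|I'|=w}\ \sum_{k\in I'}(\rho_k+\nu D_{I'})\le R+w\,\nu(U^*-U_w)\le2R .$$
There are at most $J$ lengths, and each block equals $\hat I$ for at most three blocks $I$. The total is thus at most $(3J^2/\Lambda)(28JR+1)\le R/4+1$. ∎

***Proof of Theorem 1.*** On $\mathcal G$, Lemmas 4–6 give $R\le2\sum_{j\in\mathcal T}C_j+R/2+2+J^2$. We also have $\sum_jn_j\le J^2HK$ and $\sum_jv_j\le\sum_k\|\hat z_k\|_2^2$. The second bound of Lemma 4 and Cauchy–Schwarz yield
$$R\lesssim J^2\sqrt{SAHJ^5\Big(\sum_k\|\hat z_k\|_2^2+GJ^2K\Big)}+GSAHJ^7 .$$
By Lemma 1, $\mathbb E\sum_k\|\hat z_k\|_2^2\le GK$. The complement of $\mathcal G$ adds at most $H$ to the expected regret. Jensen's inequality now gives
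$$\mathbb E[\mathrm{Reg}]\lesssim H\big(J^{10}\sqrt{SAHK\Gamma}+J^{16}SAH\Gamma\big).$$
If $SAH\Gamma\le K$, then $SAH\Gamma\le\sqrt{SAHK\Gamma}$ and the theorem follows. Otherwise the minimum in the theorem equals $HK$, which always bounds the regret. ∎

We turn to the lower bound.

**The Hard Instances.** Fix an integer $m\ge1$ with $m\le S/32$ and $n:=m^2\le H/2$. Put $L=8m+1$. Each layer contains:

- one waiting state;
- absorbing *resting* states with positions $0,\dots,L$;
- $\lfloor S/(16m)\rfloor$ lanes, each made of *walking* states with positions $1,\dots,L-1$.

This uses at most $S$ states. Any others are unreachable.

Split the first $Bn$ steps into $B=\lfloor H/(2n)\rfloor$ windows of length $n$. The episode waits until the start of a uniformly random window, and then enters a uniformly random walking state. The initial law and step-dependent exit probabilities from the waiting state implement this.

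At each step the position then moves by $\pm1$ within its lane. On reaching $0$ or $L$, or with its $n$-th move, the walk enters the resting state at its new position. Each of the last $H'=H-Bn\ge H/2$ steps pays the position divided by $L$. All other rewards are zero.

A *context* is a walking state in one of the first $Bn$ layers. There are $N\ge SH/16$ contexts. An instance is a vector $\omega\in\{0,1,\dots,A\}^N$. At context $i$, action $a\in[A]$ moves the position up with probability $(1+\Delta\mathbf 1\{a=\omega_i\})/2$, where $0<\Delta\le1/2$.

In the instance $\omega=0$, let $d(i)>0$ be the probability of visiting $i$. It does not depend on the policy. Let $\pi(a\mid i)$ be the probability, in that instance, that $\pi$ plays $a$ at $i$ given that it visits $i$.

**Lemma 7 (Loss of a Policy).** *We have $d(i)\le n/N$ and $\sum_id(i)\ge n/2$. In instance $\omega$, every policy satisfies*
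$$V^*-V^\pi\ge\frac{H'\Delta}{L}\Big(\sum_{i:\,\omega_i\ne0}d(i)\big(1-\pi(\omega_i\mid i)\big)-2nm\Delta\Big).$$

*Proof.* At the start of a window, each walking state has probability $n/N$. A step of the fair walk with absorption does not increase the largest such probability. This gives the first claim.

Given the signs of $n$ fair moves, the number of starting positions that lead to absorption is at most twice the largest absolute partial sum. By Doob's inequality, that maximum has mean at most $2m$. So absorption has probability at most $4m/(8m)=1/2$, which gives the second claim.

Let $X\in[0,n]$ count the visited contexts $i$ at which $\omega_i$ is played. The expected displacement is $\Delta\,\mathbb E_\omega^\pi X$. Thus $V^\pi=H'/2+(H'\Delta/L)\,\mathbb E^\pi_\omega X$.

For any policy, the KL divergence between the trajectory laws in instances $0$ and $\omega$ is at most $n\Delta^2$. By Pinsker's inequality, $|\mathbb E_\omega^\pi X-\mathbb E_0^\pi X|\le nm\Delta$. Apply this to $\pi$ and to a policy that plays $\omega_i$ whenever $\omega_i\ne0$. ∎

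Let $\mathbb P_\omega$ be the joint law of the server's coins and all the messages. Let $\omega^{i,a}$ denote $\omega$ with entry $i$ replaced by $a$.

**Lemma 8 (Information in the Messages).** *For every $b$-bit protocol and every $\omega$,*
$$\sum_{i:\,\omega_i=0}\ \sum_{a=1}^A\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^{i,a}})\le K\Delta^2\mathcal I$$
*with $\mathcal I=2b$. If $m=1$, the bound also holds with $\mathcal I=\min\{1,2^b/N\}$.*

*Proof.* By the chain rule, it suffices to treat one message $Y$, with the server's coins and the earlier messages fixed. Let $q$ be the law of $Y$ in instance $\omega$.

For $\omega_i=0$, let $\xi_{i,a}$ be the sign of the move at $i$ if the agent plays $a$ there, and $0$ otherwise. The likelihood ratio of $\omega^{i,a}$ to $\omega$, for the trajectory together with the agent's coins, is $1+\Delta\xi_{i,a}$. The likelihood ratio for the message is then $1+\Delta\bar\xi_{i,a}(Y)$, where $\bar\xi(y)=\mathbb E_\omega[\xi\mid Y=y]$.

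We have $\mathbb E_\omega\xi=0$, and $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$. So the divergences sum to at most $\Delta^2\,\mathbb E\|\bar\xi(Y)\|_2^2$.

Each context is visited at most once, and the moves that enter $\xi$ are conditionally fair. Hence $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\|u\|_2^2/2}$ for every vector $u$. Take $u=\bar\xi(y)$. Conditional Jensen gives $q(y)e^{\|u\|_2^2}\le e^{\|u\|_2^2/2}$, that is,
$$\|\bar\xi(y)\|_2^2\le2\ln(1/q(y)).$$
Averaging gives twice the entropy of $Y$, which is at most $2b$.

If $m=1$, exactly one context is visited, and it is uniform. Then $\|\bar\xi(y)\|_1\le1$ and $\|\bar\xi(y)\|_\infty\le1/(Nq(y))$. So $\mathbb E\|\bar\xi(Y)\|_2^2\le\min\{1,2^b/N\}$. ∎

***Proof of Theorem 2.*** Draw the entries of $\omega$ independently. Each is $0$ with probability $1/2$ and is otherwise uniform on $[A]$. Define
$$T_i=\frac1A\sum_{a=1}^A\mathbb E\,\mathrm{TV}\big(\mathbb P_{\omega^{i,0}},\mathbb P_{\omega^{i,a}}\big),$$
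where the expectation is over the prior. The event $\omega_i=0$ has probability $1/2$ and is independent of the other entries. Pinsker's inequality, Jensen's inequality and Lemma 8 therefore give
$$\frac1N\sum_iT_i\le\sqrt{\frac{2K\Delta^2\mathcal I}{2NA}}=\Delta\sqrt{\frac{K\mathcal I}{NA}} .$$

The numbers $f_{i,a}=\frac1K\sum_k\pi_k(a\mid i)$ are functions of the server's coins and the messages. They lie in $[0,1]$ and sum to $1$ over $a$. Changing measure from $\omega^{i,a}$ to $\omega^{i,0}$ gives
$$\mathbb E[f_{i,\omega_i}\mid\omega_i\ne0]\le1/A+T_i\le1/2+T_i .$$
By Lemma 7, the regret averaged over the prior is at least
$$\frac{KH'\Delta}L\Big(\frac12\sum_id(i)\big(\tfrac12-T_i\big)-2nm\Delta\Big)\ \ge\ \frac{KH'\Delta n}L\Big(\frac18-\frac\Delta2\sqrt{\frac{K\mathcal I}{NA}}-2m\Delta\Big).$$

Choose $\Delta=\frac1{64}\min\{1/m,\sqrt{NA/(K\mathcal I)}\}$. The last bracket is then at least $1/16$. Since $n=m^2$, $L\le9m$ and $N\ge SH/16$,
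$$\mathfrak R(b)\gtrsim HKm\Delta\gtrsim\min\Big\{HK,\ \sqrt{H^3SAK\cdot m^2/\mathcal I}\Big\}.$$

Taking $m=1$ and $\mathcal I=\min\{1,2^b/N\}$ gives the terms $SH/2^b$ and $1$ in $\Gamma_0$. Taking $m=\lfloor\min\{S/32,\sqrt{H/2}\}\rfloor$ and $\mathcal I=2b$ gives the term $\min\{H,S^2\}/b$. ∎

## VI. Conclusion

We determined, up to logarithmic factors, the minimax regret of tabular episodic RL with $b$ bits per episode, for all $b$ and $K$ when $S\ge\max\{32,\sqrt H\}$. The algorithm applies operator refinement to increments of the value table on all time scales, which reduces exploration to the unbiased compression of one sparse vector per episode. The middle regime for $S<\sqrt H$, the sharp rate for time-homogeneous dynamics, and the effect of adversarial agents remain open.

## References

[1] S. Maity and A. Mitra, "Robust federated Q-learning with almost no communication," arXiv:2609.20174, 2026.

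[2] O. Hanna, L. Yang, and C. Fragouli, "Solving multi-arm bandit using a few bits of communication," AISTATS, 2022.

[3] A. Mitra, H. Hassani, and G. Pappas, "Linear stochastic bandits over a bit-constrained channel," L4DC, 2023.

[4] I. Lau, D. McMorrow, K. Jamieson, and J. Scarlett, "Batched stochastic linear bandits with 1-bit communication constraints," arXiv:2605.30976, 2026.

[5] Z. Zhang, Y. Chen, J. Lee, and S. Du, "Settling the sample complexity of online reinforcement learning," COLT, 2024.

[6] O. Domingues, P. Ménard, E. Kaufmann, and M. Valko, "Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited," ALT, 2021.

[7] S. Maity and A. Mitra, "Adaptive quantization preserves fast rates for TD learning over rate-limited channels," arXiv:2611.12878, 2026.

[8] S. Salgia and Y. Chi, "The sample-communication complexity trade-off in federated Q-learning," NeurIPS, 2024.

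[9] Z. Zheng, F. Gao, L. Xue, and J. Yang, "Federated Q-learning: Linear regret speedup with low communication cost," ICLR, 2024.

[10] R. Bassily and A. Smith, "Local, private, efficient protocols for succinct histograms," STOC, 2015.

[11] E. Garcelon, V. Perchet, C. Pike-Burke, and M. Pirotta, "Local differential privacy for regret minimization in reinforcement learning," NeurIPS, 2021.

[12] D. Qiao and Y.-X. Wang, "Near-optimal differentially private reinforcement learning," AISTATS, 2023.

[13] H. Richard, "Improved regret bounds in tabular RL under local differential privacy," arXiv:2611.03026, 2026.

[14] M. Kearns and S. Singh, "Finite-sample convergence rates for Q-learning and indirect algorithms," NIPS, 1998.

[15] Z. Zhang, Y. Zhou, and X. Ji, "Almost optimal model-free reinforcement learning via reference-advantage decomposition," NeurIPS, 2020.

[16] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, "Truncated variance reduced value iteration," NeurIPS, 2024.

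[17] D. Woodruff and S. Zhou, "Tight bounds for adversarially robust streams and sliding windows via difference estimators," FOCS, 2021.

[18] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum, "Differential privacy under continual observation," STOC, 2010.

[19] M. Azar, I. Osband, and R. Munos, "Minimax regret bounds for reinforcement learning," ICML, 2017.

[20] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," NeurIPS, 2017.

[21] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming algorithms via precision sampling," FOCS, 2011.

[22] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," ICALP, 2002.

[23] L. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," JMLR, 2020.

[24] J. Acharya, C. Canonne, Z. Sun, and H. Tyagi, "Unified lower bounds for interactive high-dimensional estimation under information constraints," NeurIPS, 2023.

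[25] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," Machine Learning, 2007.
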